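\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,float}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{assmp}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\sJ}{\mathscr{J}}
\newcommand{\bpi}{\boldsymbol{\pi}}
\newcommand{\wt}{\widetilde}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sd}{sd}

\begin{document}
\title{Sharp exponential bounds for competitive mean-variance portfolio selection near a one-factor Black--Scholes market}
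\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Shao, Xu and Zhang studied an $n$-agent game with pre-committed mean-variance preferences on relative wealth, in which one Brownian motion drives all stocks. For constant coefficients and nonzero Sharpe ratios, we determine how far their results extend when the stocks carry additional noise of size $\eps\to0$, with loadings that are not all equal. If all competition weights equal one, the perturbed game has a unique Nash equilibrium. For independent idiosyncratic noises and distinct Sharpe ratios, its $L^2$ norm is $\exp\{(c+o(1))T\eps^{-2/(n-1)}\}$ with an explicit $c>0$. In general, $n-1$ is replaced by the degree $m$ of the polynomial that interpolates the loadings at the Sharpe ratios, and $c$ involves the Perron root of a Toeplitz matrix. If no such polynomial exists, the norm is only of order $\eps^{-2}$. For finite $m$ we also find the exact limiting trade-off between the size of a strategy and its regret. For finite $m$ and weights tending to one, the one-factor equilibrium is asymptotically correct if and only if their distance from one is $\exp\{-o(\eps^{-2/m})\}$. At the critical scale the agents trade, to leading order, as if the horizon were shorter.
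\end{abstract}

\section{Introduction}

Mean-variance (MV) analysis, which goes back to Markowitz \cite{Mar}, describes an investor acting alone. Games of relative performance describe investors who measure their wealth against that of their peers. Shao, Xu and Zhang \cite{SXZ} combined the two. Each of their $n$ agents trades a different stock and commits at time zero to a strategy that is optimal for an MV criterion on relative wealth. All stocks are driven by the same one-dimensional Brownian motion, an assumption adopted there as a simplification.

This paper asks how far that assumption can be relaxed. We keep the coefficients constant, add a small amount $\eps$ of further noise, and prove lower bounds, with matching upper bounds, on the size of exact and approximate equilibria.

For a single investor, the continuous-time MV problem was solved by stochastic linear-quadratic (LQ) control in Zhou and Li \cite{ZL}, and with random coefficients in Lim and Zhou \cite{LimZ}. Schweizer \cite{Sch} treated quadratic criteria in incomplete markets through signed martingale measures. We use this duality below.

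Portfolio games with exponential utility were studied by Espinosa and Touzi \cite{ET} and by Frei and dos Reis \cite{FR}. Lacker and Zariphopoulou \cite{LZ} found explicit constant equilibria when each agent's stock has common and idiosyncratic noise. Their formula for exponential utility shows that, with purely relative preferences and idiosyncratic volatility of order $\eps$, equilibrium positions are of order $\eps^{-2}$. B\"auerle and G\"oll \cite{BG} reduced a wide class of games to single-agent problems by replicating the benchmark. They note that this covers MV criteria, but the method requires a market shared by all agents.

For MV games, Guan and Hu \cite{GH} and Huang and Sun \cite{HS} considered time-consistent equilibria. Becherer, Hesse and Tangpi \cite{BHT} obtained a quadratic hedging mean-field game in a shared market as a limit of exponential utility games. The closest work to ours is \cite{SXZ}. It aggregates the competition weights into a number $\Psi\le1$, which equals one exactly when all weights equal one. For deterministic coefficients it proves that there is a unique equilibrium in the \emph{usual case} $\Psi<1$ \cite[Theorem 4.4]{SXZ}. If the Sharpe ratios also coincide, there is none in the \emph{marginal case} $\Psi=1$ \cite[Theorem 5.1]{SXZ}. We know of no earlier estimates for this game near the one-factor market.

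Suppose that the loadings on the additional noise are the values at the Sharpe ratios of a polynomial, of least possible degree $m\ge1$ and with leading coefficient $F_m$. Our results are governed by the rate
\[
\Lambda=\kappa^{-1}\big(\eps|F_m|\big)^{-2/m},
\]
where $\kappa\in[1,2]$ is the spectral radius of an explicit Toeplitz matrix. For fixed nonzero Sharpe ratios and $\eps\to0$, we prove the following.
\begin{enumerate}
\item If $\Psi=1$, there is a unique equilibrium, and every agent's strategy has $L^2$ norm $e^{(1+o(1))\Lambda T}$ (Theorems \ref{exist} and \ref{size}).
\item If $\Psi=1$, strategies of norm at most $e^{a\Lambda}$ with $0<a<T$ are not even approximate equilibria. We compute the limit of their least total regret (Theorem \ref{regret}).
\item If $\Psi\uparrow1$, the equilibrium of \cite{SXZ} has vanishing relative error if and only if $\log\frac1{1-\Psi}=o(\Lambda)$. If $\log\frac1{1-\Psi}\sim a\Lambda$, trading stops, to leading order, at time $(T-a)^+$ (Theorem \ref{usual}).
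\end{enumerate}
Independent idiosyncratic noises and distinct Sharpe ratios give $m=n-1$. Thus no multi-factor extension of \cite{SXZ} can bound the marginal equilibrium by a power of the inverse ellipticity constant. If two stocks have the same Sharpe ratio and different loadings, the exponential growth disappears and the norm is of order $\eps^{-2}$.

The proofs use a dual LQ problem for $n$ signed pricing martingales $Y_i$. Let $\rho_i$ be the Sharpe ratios and put $M_j=\sum_i\rho_i^jY_i$. The common noise passes variance from $M_{j+1}$ to $M_j$. In the marginal case $M_0$ must stay constant, and this forces $M_1$ to be fed back into $M_m$ with a gain of order $1/\eps$. The resulting loop of length $m$ produces the exponent $2/m$. Our rescaling of this loop is borrowed from the perturbation theory of Jordan blocks \cite{MBO}, and the existence proof uses the potential-game idea of Monderer and Shapley \cite{MS}. For optimal mean-square rates of general linear systems with multiplicative noise, see Jia, Ni and Wang \cite{JNW}.

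Section \ref{sec:pf} sets up the game, and Section \ref{sec:dual} contains the two main estimates for the dual problem. Section \ref{sec:nash} applies them to the usual and marginal cases. Section \ref{sec:ex} works out particular markets, and Section \ref{sec:con} collects the results in a table. Appendix \ref{app} supplies the facts about the Toeplitz matrix.

\section{Problem Formulation}\label{sec:pf}

Fix $T>0$ and $n\ge2$. Let $W$ and $B$ be independent Brownian motions of dimensions $1$ and $d$, with augmented natural filtration $\{\mathcal F_t\}$. For a progressively measurable process $u$ write $\|u\|^2=\E\int_0^T|u|^2\dd t$, and let $\cU$ be the space of real-valued such processes with $\|u\|<\infty$. For a random variable $\xi$ write $\wt\xi=\xi-\E\xi$ and $\sd\xi=(\Var\xi)^{1/2}$.

The bond pays a constant rate $r\ge0$. Stock $i$ follows
\[
\frac{\mathrm dS_i}{S_i}=\mu_i\dd t+\sigma_i\,(\mathrm dW+\eps f_i\cdot\mathrm dB),
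\]
with constants $\mu_i\in\R$, $\sigma_i>0$, $f_i\in\R^d$ and $\eps\in[0,1]$. The case $\eps=0$ is the market of \cite{SXZ} with constant coefficients. We call $f_i$ the loading of stock $i$. By its Sharpe ratio we mean the unperturbed one, $\rho_i\triangleq(\mu_i-r)/\sigma_i$. The following assumption is in force throughout.

\begin{assmp}\label{ass}
Every $\rho_i$ is nonzero, and $f_1,\dots,f_n$ are not all equal.
\end{assmp}

Agent $i$ holds the amount $\pi_i\in\cU$ in stock $i$ and has wealth
\[
\mathrm dX_i=rX_i\dd t+\sigma_i\pi_i\,(\rho_i\dd t+\mathrm dW+\eps f_i\cdot\mathrm dB),\qquad X_i(0)=x_i.
\]
Given a risk aversion $\gamma_i>0$ and a competition weight $\theta_i\in(0,1]$, the agent maximizes the functional (2.2) of \cite{SXZ},
\[
J_i(\bpi)\triangleq\E Z_i-\frac{\gamma_i}2\Var Z_i,\qquad Z_i\triangleq X_i(T)-\theta_i\hat X_i,\qquad \hat X_i\triangleq\frac1{n-1}\sum_{k\ne i}X_k(T).
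\]

\begin{defn}
The total regret of $\bpi=(\pi_1,\dots,\pi_n)\in\cU^n$ is
\[
\cR(\bpi)\triangleq\sum_{i=1}^n\Big(\sup_{\pi_i'\in\cU}J_i(\pi_1,\dots,\pi_i',\dots,\pi_n)-J_i(\bpi)\Big).
\]
We call $\bpi$ a Nash equilibrium if $\cR(\bpi)=0$.
\end{defn}

\begin{defn}
Let $N$ be the number of distinct Sharpe ratios. If $\rho_i=\rho_k$ and $f_i\ne f_k$ for some $i,k$, the degree of the market is $m=\infty$. Otherwise there is a unique $\R^d$-valued polynomial
\[
F(x)=F_0+F_1x+\dots+F_mx^m,\qquad F_m\neq0,\quad 1\le m\le N-1,
\]
with $F(\rho_i)=f_i$ for all $i$, and the degree of the market is $m$.
\end{defn}

For $m<\infty$, define a matrix $A$ acting on $b=(b_1,\dots,b_{N-1})^\top$ by
\begin{equation}\label{A}
(Ab)_k\triangleq b_{k-1}+b_{k+m-1},\qquad 1\le k\le N-1,
\end{equation}
with the convention that $b_j=0$ for $j=0$ and for $j\ge N$. Let $\kappa$ be the spectral radius of $A$. For $\eps>0$ set
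\begin{equation}\label{rate}
h\triangleq(\eps|F_m|)^{1/m},\qquad \Lambda\triangleq\frac1{\kappa h^2}.
\end{equation}
Our limits are expressed through $\cE_k(t)\triangleq\exp(-\rho_kW(t)-\rho_k^2t/2)$ and
\begin{equation}\label{Hv}
H(t)\triangleq\sum_{k=1}^n\frac{\cE_k(t)-1}{\gamma_k},\qquad v(t)\triangleq\E H(t)^2=\sum_{i,k=1}^n\frac{e^{\rho_i\rho_kt}-1}{\gamma_i\gamma_k},\qquad\hat\gamma\triangleq\sum_{k=1}^n\frac1{\gamma_k}.
\end{equation}
Since $v(t)=\sum_{j\ge1}\frac{t^j}{j!}\big(\sum_k\rho_k^j/\gamma_k\big)^2$, the function $v$ is strictly increasing, with $v(0)=0$.

Finally, we normalize the strategies. Put
\[
\alpha_i\triangleq\frac{\theta_i}{n-1+\theta_i},\quad\beta_i\triangleq\frac n{n-1+\theta_i},\quad y_i\triangleq\frac{\beta_i}{\gamma_i},\quad\Psi\triangleq\sum_i\alpha_i,
\]
and
\begin{equation}\label{delta}
\delta\triangleq1-\Psi=\frac{n-1}n\sum_i\frac{1-\theta_i}{n-1+\theta_i}.
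\end{equation}
We identify $\pi_i$ with $u_i\triangleq\frac n{n-1}e^{r(T-t)}\sigma_i\pi_i$ and write
\[
G_i=G_i(u_i)\triangleq\int_0^Tu_i\,(\rho_i\dd t+\mathrm dW+\eps f_i\cdot\mathrm dB).
\]
Then
\begin{equation}\label{ZG}
X_i(T)=e^{rT}x_i+\frac{n-1}nG_i,\qquad\beta_i\wt Z_i=\wt G_i-\alpha_i\sum_k\wt G_k.
\end{equation}

In all limits only $\eps$ and the weights $\theta_i$ vary, possibly along a sequence. Positive constants $c$, $C$ and those implied by $O(\cdot)$ do not depend on $\eps$. They may depend on the fixed data and on auxiliary numbers fixed within a proof. The symbol $\asymp$ denotes two-sided bounds with such constants.

\section{Estimates for the Dual Problem}\label{sec:dual}

Let $\cM_i$ be the space of square-integrable martingales of the form
\begin{equation}\label{dual}
\mathrm dY_i=-(\rho_iY_i+\eps f_i\cdot\eta_i)\dd W+\eta_i\cdot\mathrm dB,\qquad\|\eta_i\|<\infty.
\end{equation}
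We regard the $\R^d$-valued process $\eta_i$ as a control. The choice $\eta_i=0$ gives the multiples of $\cE_i$.

\begin{lemma}\label{basic}
A square-integrable martingale $Y_i$ belongs to $\cM_i$ if and only if $\E[Y_i(T)G_i(u)]=0$ for all $u\in\cU$. Moreover, uniformly in $\eps\in[0,1]$,
\begin{equation}\label{equiv}
c\|u\|^2\le\Var G_i(u)\le\E G_i(u)^2\le C\|u\|^2.
\end{equation}
\end{lemma}

\begin{proof}
Write $\mathrm dY_i=\zeta\dd W+\eta_i\cdot\mathrm dB$. Then
\[
\E[Y_i(T)G_i(u)]=\E\int_0^Tu\,(\rho_iY_i+\zeta+\eps f_i\cdot\eta_i)\dd t,
\]
which proves the first claim. In \eqref{equiv} only the first inequality needs proof. Since $\cE_i\in\cM_i$, we have $\E G_i=-\Cov(\cE_i(T),G_i)$, so $\E G_i^2\le e^{\rho_i^2T}\Var G_i$. Let $g(t)$ be the integral defining $G_i(u)$, taken over $[0,t]$. It\^o's formula gives
\[
\frac{\mathrm d}{\mathrm dt}\E g^2\ge\E[2\rho_iug+u^2]\ge\tfrac12\E u^2-2\rho_i^2\,\E g^2.
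\]
Hence $\|u\|^2\le2e^{2\rho_i^2T}\E G_i^2$.
\end{proof}

For $Y\in\cM\triangleq\cM_1\times\dots\times\cM_n$ we always write $M\triangleq\sum_iY_i$. We shall see that an equilibrium solves the stochastic LQ problem
\begin{equation}\label{LQ}
\min\ \sJ(Y)\triangleq\sum_i\frac{\Var Y_i(T)}{\alpha_i}+\frac{\Var M(T)}\delta\quad\text{subject to } Y\in\cM,\ Y(0)=(y_1,\dots,y_n).
\end{equation}
When $\delta=0$, the last term is replaced by the constraint that $M$ is constant.

Two elementary facts will be used repeatedly. First, Gronwall's inequality gives
\begin{equation}\label{gron}
\E|Y(T)|^2\le C\Big(\E|Y(t_0)|^2+\E\int_{t_0}^T|\eta|^2\dd t\Big).
\end{equation}
Second, $\frac{\mathrm d}{\mathrm dt}\E[Y_i\cE_k]=\rho_k\E[(\rho_iY_i+\eps f_i\cdot\eta_i)\cE_k]$. Solving this equation and summing, we get
\begin{equation}\label{cov}
\begin{aligned}
\E[M(T)H(t)]={}&\sum_{i,k}\frac{Y_i(0)}{\gamma_k}\big(e^{\rho_i\rho_kt}-1\big)\\
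&+\eps\sum_k\frac{\rho_k}{\gamma_k}\,\E\int_0^t\cE_k(s)\sum_ie^{\rho_i\rho_k(t-s)}f_i\cdot\eta_i(s)\dd s.
\end{aligned}
\end{equation}

Now suppose $m<\infty$ and $\eps>0$. For $j\ge0$ define $M_j\triangleq\sum_i\rho_i^jY_i$ and $\xi_j\triangleq\sum_i\rho_i^j\eta_i$. Since $f_i=F(\rho_i)$,
\begin{equation}\label{mom}
\mathrm dM_j=-\Big(M_{j+1}+\eps\sum_{l=0}^mF_l\cdot\xi_{j+l}\Big)\mathrm dW+\xi_j\cdot\mathrm dB.
\end{equation}
Rescale by
\[
\phi_j\triangleq h^{j-1}M_j,\qquad w_j\triangleq h^j\xi_j,\qquad p_j\triangleq\phi_{j+1}+\sum_{l=0}^mh^{m-l}\frac{F_l}{|F_m|}\cdot w_{j+l}.
\]
Then \eqref{mom} becomes
\begin{equation}\label{scaled}
h\dd\phi_j=-p_j\dd W+w_j\cdot\mathrm dB,\qquad\text{in particular}\quad\mathrm dM=-p_0\dd W+w_0\cdot\mathrm dB.
\end{equation}
Put $\nu\triangleq F_m/|F_m|$, $|\phi|^2\triangleq\sum_{j=1}^{N-1}\phi_j^2$ and $|w|^2\triangleq\sum_{j=0}^{N-1}|w_j|^2$. On the $N$ distinct Sharpe ratios, every power $x^k$ agrees with a polynomial of degree less than $N$. So each $M_k$ is a fixed linear combination of $M_0,\dots,M_{N-1}$, and likewise for $\xi_k$. It follows that $w_k=O(h|w|)$ for $k\ge N$, and that
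\begin{equation}\label{err}
\phi_N=O\big(h|\phi|+h|M|\big),\qquad p_j=\phi_{j+1}+\mathbf 1_{\{j+m<N\}}\,\nu\cdot w_{j+m}+O(h|w|)\quad(0\le j<N).
\end{equation}
For a vector $b\in\R^{N-1}$ with positive entries, define
\[
L\triangleq\sum_{j=1}^{N-1}\frac{\phi_j^2}{b_j},\qquad Q\triangleq\sum_{j=1}^{N-1}\frac{p_j^2+|w_j|^2}{b_j},\qquad Q_0\triangleq\sum_{j=0}^{N-2}\frac{\phi_{j+1}^2}{b_j+b_{j+m}}=\sum_{k=1}^{N-1}\frac{\phi_k^2}{(Ab)_k}.
\]
All denominators are positive because $1\le m\le N-1$. By \eqref{scaled}, the function $\ell(t)\triangleq\E L(t)$ is nondecreasing and
\begin{equation}\label{lyap}
\ell'=h^{-2}\,\E Q.
\end{equation}

The first estimate bounds the cost of prescribing the sum $M$.

\begin{thm}\label{split}
For $\eps\in(0,1]$ and $t_0\in[0,T]$ there is $K_\eps(t_0)\in[1,\infty)$ with the following property. Let $\zeta$ be an $\mathcal F_{t_0}$-measurable square-integrable vector in $\R^n$, and let $U$ be a square-integrable martingale on $[t_0,T]$ with $U(t_0)=\sum_i\zeta_i$. Then \eqref{dual} has a solution on $[t_0,T]$ with
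\[
Y(t_0)=\zeta,\qquad M=U,\qquad\E|Y(T)|^2\le K_\eps(t_0)\big(\E|\zeta|^2+\E U(T)^2\big).
\]
If $m<\infty$, then $\limsup_{\eps\to0}\Lambda^{-1}\log K_\eps(t_0)\le T-t_0$. If $m=\infty$, then $K_\eps(t_0)\le C\eps^{-2}$.
\end{thm}

\begin{proof}
Write $\mathrm dU=g_0\dd W+g\cdot\mathrm dB$ and $D=\E|\zeta|^2+\E U(T)^2$.

\emph{Step 1. A feedback for $m<\infty$.} By Lemma \ref{perron}, choose $b>0$ with $Ab\ge\kappa b$, so that $Q_0\le L/\kappa$. The matrix $(\rho_i^j)_{0\le j<N,\,1\le i\le n}$ has rank $N$. Using a fixed right inverse, we can realize any $w_0,\dots,w_{N-1}$ by a control with $|\eta|\le Ch^{-N}|w|$. Choose
\begin{gather*}
w_0=g,\qquad w_j=0\quad(0<j<m),\qquad w_m=-(\phi_1+g_0+\eps F_0\cdot g)\,\nu,\\
w_{j+m}=-\frac{b_{j+m}}{b_j+b_{j+m}}\,\phi_{j+1}\,\nu\quad(1\le j<N-m).
\end{gather*}
With this feedback, \eqref{dual} is a linear SDE with constant coefficients and square-integrable forcing. Its solution satisfies the required bound with some finite constant, and we let $K_\eps(t_0)$ be the least such constant in $[1,\infty)$. Moreover $p_0=\phi_1+\eps F_0\cdot g+\nu\cdot w_m=-g_0$, so $M=U$.

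\emph{Step 2. Its cost.} We have $|w|\le C(|\phi|+|g_0|+|g|)$. First disregard $g_0$, $g$ and the $O(\cdot)$ terms of \eqref{err}. Then $w_m$ contributes $\phi_1^2/b_m$ to $Q$. For $1\le j<N-m$, the pair $(p_j,w_{j+m})$ contributes $\phi_{j+1}^2/(b_j+b_{j+m})$. For $N-m\le j\le N-2$, the term $p_j$ contributes $\phi_{j+1}^2/b_j$. All other terms vanish, so the total is $Q_0$. Restoring the disregarded terms by the triangle inequality gives
\[
\sqrt Q\le\sqrt{Q_0}+Ch(|\phi|+|U|)+C(|g_0|+|g|).
\]
Fix $\kappa'\in(0,\kappa)$. For small $\eps$ we obtain $Q\le L/\kappa'+C(U^2+g_0^2+|g|^2)$. By \eqref{lyap} and Gronwall's inequality,
\[
\ell(T)\le Ch^{-2}\exp\Big(\frac{T-t_0}{\kappa'h^2}\Big)D.
\]
By \eqref{gron}, $\E|Y(T)|^2\le Ch^{-2N}(\ell(T)+D)$. Take logarithms, let $\eps\to0$, and then let $\kappa'\uparrow\kappa$.

\emph{Step 3. The case $m=\infty$.} Say $\rho_1=\rho_2$ and $f_1\ne f_2$. Take $\eta_i=0$ for $i\ge3$ and
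\[
\eta_1=g+\chi(f_1-f_2),\qquad\eta_2=-\chi(f_1-f_2),\qquad\chi=-\frac{\sum_i\rho_iY_i+g_0+\eps f_1\cdot g}{\eps|f_1-f_2|^2}.
\]
Again \eqref{dual} is a linear SDE and $M=U$. For $i\ge3$ we have $\E Y_i(t)^2\le CD$. Hence $\sum_i\rho_iY_i=\rho_1U+\sum_{i\ge3}(\rho_i-\rho_1)Y_i$ has second moment at most $CD$. So $\E\int_{t_0}^T|\eta|^2\dd t\le C\eps^{-2}D$, and \eqref{gron} completes the proof.
\end{proof}

The second estimate is the matching lower bound. It says that a control of cost $e^{a\Lambda}$ cannot remove the fluctuations of $M$ that arise before time $T-a$.

\begin{thm}\label{rigid}
Assume $m<\infty$ and $0\le a<T$. Let $\eps\to0$, and let $Y=Y^\eps\in\cM$ satisfy
\[
Y_i(0)\to1/\gamma_i,\qquad\Var M(T)\le C,\qquad\E|Y(T)|^2\le Ce^{a\Lambda}.
\]
Then $\E[M(T)H(t)]\to v(t)$ for every $t\in[0,T-a)$.
\end{thm}

\begin{proof}
Fix $t<t_1<t_2<T-a$. Fix also $\kappa<\kappa'<\kappa''$ with $(T-t_2)\kappa/\kappa''>a$. By Lemma \ref{perron}, choose $b>0$ with $Ab\le\kappa'b$, so that $L\le\kappa'Q_0$.

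\emph{Step 1. An inequality valid for every control.} By \eqref{err},
\[
\phi_{j+1}=p_j-\mathbf 1_{\{j+m<N\}}\,\nu\cdot w_{j+m}+O(h|w|),\qquad0\le j\le N-2.
\]
Substitute this into $Q_0$, treating $p_0$ and the $O(\cdot)$ terms as errors. The main term for $j=0$ is at most $|w_m|^2/b_m$. For $j\ge N-m$ it equals $p_j^2/b_j$. For $1\le j<N-m$, the Cauchy--Schwarz inequality gives
\[
\frac{(p_j-\nu\cdot w_{j+m})^2}{b_j+b_{j+m}}\le\frac{p_j^2}{b_j}+\frac{|w_{j+m}|^2}{b_{j+m}}.
\]
Each summand of $Q$ is used at most once. Therefore $\sqrt{Q_0}\le\sqrt Q+C|p_0|+Ch|w|$. Since $|w|\le C\sqrt Q+|w_0|$, for small $\eps$ we have
\begin{equation}\label{point}
L\le\kappa''Q+C(p_0^2+|w_0|^2).
\end{equation}

\emph{Step 2. A polynomial bound.} Put $\lambda=1/(\kappa''h^2)$ and $q=\E[p_0^2+|w_0|^2]$. Then $\int_0^Tq\dd s=\Var M(T)\le C$. By \eqref{lyap} and \eqref{point}, $\ell'\ge\lambda(\ell-Cq)$, and so
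\[
\ell(s)\le e^{-\lambda(T-s)}\ell(T)+C\lambda\int_s^Te^{-\lambda(s'-s)}q(s')\dd s'.
\]
We have $\ell(T)\le Ce^{a\Lambda}$. By the choice of $\kappa''$, the first term tends to zero uniformly in $s\le t_2$. Integrating in $s$ gives $\int_0^{t_2}\ell\dd s\le C$. As $\ell$ is nondecreasing, $\ell(t_1)\le C$. Set
\[
P(s)\triangleq\sum_{j=0}^{N-1}\E M_j(s)^2.
\]
Since $h\ge c\eps$ and $\E M_0(T)^2\le C$, we conclude that $P(t_1)\le C\eps^{-2N}$.

\emph{Step 3. A uniform bound.} Each $\E M_j(s)^2$ is nondecreasing in $s$. It\^o's isometry in \eqref{mom} gives
\begin{equation}\label{xi}
\sum_{j=0}^{N-1}\E\int_0^s|\xi_j|^2\le P(s).
\end{equation}
It also gives, for $0\le s'<s$ and $0\le j\le N-2$,
\[
(s-s')\,\E M_{j+1}(s')^2\le\E\int_0^sM_{j+1}^2\le2\,\E M_j(s)^2+C\eps^2P(s).
\]
Given an interval $[s',s]$, divide it into $N-1$ equal parts. Apply the last inequality on these parts from right to left, with $j=0,\dots,N-2$ in turn. Starting from $\E M_0(s)^2\le C$, we obtain
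\[
P(s')\le C\big(1+\eps^2P(s)\big),
\]
where $C$ depends on $s-s'$. Now divide $[t,t_1]$ into $N$ equal intervals and use this bound on each. Together with Step 2, it yields $P(t)\le C$.

\emph{Step 4. Conclusion.} Since $f_i=F(\rho_i)$, the inner sum in the last term of \eqref{cov} depends on $\eta$ only through the $N$ sums $\sum_{i:\rho_i=\rho}\eta_i$. These are fixed linear combinations of $\xi_0,\dots,\xi_{N-1}$. By \eqref{xi} and Step 3, that term is $O(\eps)$. The first term of \eqref{cov} tends to $v(t)$.
\end{proof}

\section{Solving the Nash Equilibrium}\label{sec:nash}

A deviation by agent $i$ adds some $\Delta\in G_i(\cU)$ to $Z_i$ and changes $J_i$ by
\begin{equation}\label{dev}
\E[(1-\gamma_i\wt Z_i)\Delta]-\frac{\gamma_i}2\Var\Delta.
\end{equation}
By Lemma \ref{basic}, a best reply always exists. Moreover, $\pi_i$ is a best reply if and only if
\begin{equation}\label{Ystar}
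Y_i^*(t)\triangleq y_i-\beta_i\,\E[\wt Z_i\mid\mathcal F_t]
\end{equation}
belongs to $\cM_i$. By \eqref{ZG},
\begin{equation}\label{YG}
\wt Y_i^*(T)=-\wt G_i+\alpha_i\sum_k\wt G_k,\qquad\wt M^*(T)=-\delta\sum_k\wt G_k.
\end{equation}
If $\eps=\delta=0$, there is no equilibrium: $M^*$ would be constant, and \eqref{cov} would give $v(T)=0$. The next theorem covers all other cases.

\begin{thm}\label{exist}
Assume $\eps>0$ or $\Psi<1$. Then there is a unique Nash equilibrium $\bpi^*$, and the associated process $Y^*$ solves \eqref{LQ}.
\end{thm}

\begin{proof}
For $u,u'\in\cU^n$ write $G_i'=G_i(u_i')$ and
\[
\mathcal B(u,u')\triangleq\sum_i\frac{\Cov(G_i,G_i')}{\alpha_i}-\Cov\Big(\sum_iG_i,\sum_iG_i'\Big).
\]
By Lemma \ref{basic} and \eqref{YG}, $u$ is an equilibrium if and only if $\mathcal B(u,u')=\sum_i\alpha_i^{-1}y_i\E G_i'$ for all $u'$. The form $\mathcal B$ is bounded and symmetric. By the Riesz representation theorem, existence and uniqueness follow once it is coercive.

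If $\Psi<1$, the Cauchy--Schwarz inequality gives $\mathcal B(u,u)\ge\delta\sum_i\alpha_i^{-1}\Var G_i$, and \eqref{equiv} applies. If $\Psi=1$, then $\mathcal B(u,u)=n\sum_i\Var(G_i-\bar G)$ with $\bar G=\frac1n\sum_iG_i$. Apply Theorem \ref{split} with $t_0=0$, $\zeta=0$ and $U(T)=\bar G-\E\bar G$. The resulting $Y$ satisfies $\E Y_i(T)=\E[Y_i(T)G_i]=0$, so
\[
\Var\bar G=\sum_i\Cov(Y_i(T),\bar G-G_i)\le\Big(K_\eps(0)\Var\bar G\,\sum_i\Var(G_i-\bar G)\Big)^{1/2}.
\]
Hence
\begin{equation}\label{coer}
\Var\bar G\le K_\eps(0)\sum_i\Var(G_i-\bar G),
\end{equation}
and coercivity again follows from \eqref{equiv}.

Any competitor in \eqref{LQ} has the form $Y^*+Y$ with $Y\in\cM$ and $Y(0)=0$, and with $M=0$ if $\delta=0$. In either case \eqref{YG} gives
\[
\sJ(Y^*+Y)-\sJ(Y^*)-\sJ(Y)=-2\sum_i\alpha_i^{-1}\E[G_iY_i(T)]=0.
\]
As $\sJ(Y)\ge0$, the process $Y^*$ is optimal.
\end{proof}

\subsection{The usual case}

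For $\Psi<1$, let $\bpi^\circ$ be the equilibrium with the same weights and $\eps=0$. It is the equilibrium of \cite{SXZ}. Indeed, for the latter the processes \eqref{Ystar} satisfy \eqref{dual} with $\eta=0$, so it remains an equilibrium in our larger filtration. For $\tau\in[0,T]$ define the strategy $\varpi^\tau$ by
\[
\varpi_i^\tau(t)\triangleq\mathbf 1_{\{t<\tau\}}\frac{n-1}{n^2\sigma_i}\,e^{-r(T-t)}\sum_k\frac{\rho_k}{\gamma_k}\,e^{\rho_i\rho_k(\tau-t)}\cE_k(t).
\]

\begin{thm}\label{usual}
Let $\eps\downarrow0$, and let the weights vary so that $\delta=1-\Psi>0$ tends to zero.
\begin{enumerate}
\item Shortened horizon: Assume $m<\infty$ and $\Lambda^{-1}\log(1/\delta)\to a\in[0,\infty]$. Then, with $\tau=(T-a)^+$,
\begin{equation}\label{limit}
\|\delta\bpi^*-\varpi^\tau\|\to0,\qquad\delta\wt X_i^*(T)\to-\frac{n-1}{n^2}H(\tau)\ \text{ in }L^2\text{ for each }i.
\end{equation}
\item Range of the one-factor model: We have $\|\delta\bpi^\circ-\varpi^T\|\to0$. The relative error $\|\bpi^*-\bpi^\circ\|/\|\bpi^\circ\|$ tends to zero if and only if
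\[
\eps^{2/m}\log(1/\delta)\to0\quad\text{when }m<\infty,\qquad\eps^2/\delta\to0\quad\text{when }m=\infty.
\]
\end{enumerate}
\end{thm}

\begin{proof}
By \eqref{delta}, $\theta_i\to1$, $\alpha_i\to1/n$ and $y_i\to1/\gamma_i$. The competitor $Y_i=y_i\cE_i$ in \eqref{LQ} shows that
\begin{equation}\label{crude}
\limsup\delta\sJ(Y^*)\le v(T),\qquad\text{so}\quad\Var M^*(T)\le C,\quad\E|Y^*(T)|^2\le C/\delta.
\end{equation}

\emph{Step 1. A criterion.} We claim that \eqref{limit} holds, for any $m$, whenever
\begin{equation}\label{crit}
\limsup\delta\sJ(Y^*)\le v(\tau)\qquad\text{and}\qquad\E[M^*(T)H(t)]\to v(t)\quad\text{for }0\le t<\tau.
\end{equation}
Under \eqref{crit}, $\limsup\E|\wt M^*(T)-H(t)|^2\le v(\tau)-v(t)$. Letting $t\uparrow\tau$ gives $\wt M^*(T)\to H(\tau)$ in $L^2$. For $\tau=0$ this follows from the first condition alone. By \eqref{YG} and \eqref{crude},
\[
\delta\wt G_i(u_i^*)=-\delta\wt Y_i^*(T)-\alpha_i\wt M^*(T)\to-H(\tau)/n\quad\text{in }L^2,
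\]
which is the second half of \eqref{limit}. The process $\Gamma=e^{\rho_i\rho_k(\tau-t)}\cE_k(t)$ satisfies $\mathrm d\Gamma=-\rho_k\Gamma(\rho_i\dd t+\mathrm dW)$. So the normalized form $u^\tau$ of $\varpi^\tau$ satisfies
\begin{equation}\label{repl}
\wt G_i(u_i^\tau)=-H(\tau)/n+\eps\int_0^\tau u_i^\tau f_i\cdot\mathrm dB.
\end{equation}
Thus $\Var G_i(\delta u_i^*-u_i^\tau)\to0$, and \eqref{equiv} proves the claim.

The same argument applies with $\eps$ identically zero. In that case \eqref{crit} holds with $\tau=T$, by \eqref{cov} and \eqref{crude}. Hence $\|\delta\bpi^\circ-\varpi^T\|\to0$.

\emph{Step 2. The case $m<\infty$.} We verify \eqref{crit} for $\tau=(T-a)^+$. If $a=0$, its first condition is \eqref{crude}. If $a>0$, fix $t_0\in(\tau,T]$, so that $T-t_0<a$. Take $Y_i=y_i\cE_i$ on $[0,t_0]$, and continue by Theorem \ref{split} with $M$ frozen at $M(t_0)$. Then
\[
\delta\sJ(Y^*)\le\delta\sJ(Y)\le\Var M(t_0)+C\delta K_\eps(t_0)\to v(t_0).
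\]
Let $t_0\downarrow\tau$. For the second condition, let $t<\tau$ and pick $a'\in(a,T-t)$. By \eqref{crude}, Theorem \ref{rigid} applies with $a'$ in place of $a$. This proves part 1.

By \eqref{repl} and the strict monotonicity of $v$, the strategies $\varpi^\tau$ are pairwise distinct and $\varpi^T\ne0$. Every subsequence has a further one along which the limit $a$ exists. Along it the relative error tends to $\|\varpi^\tau-\varpi^T\|/\|\varpi^T\|$, which vanishes exactly when $a=0$.

\emph{Step 3. The case $m=\infty$.} Suppose $\eps^2/\delta\to0$. By \eqref{crude}, $\eps\|\eta^*\|\le C\eps/\sqrt\delta\to0$. So \eqref{cov} gives \eqref{crit} with $\tau=T$, and the relative error vanishes.

Otherwise $\delta\le C\eps^2$ along a subsequence. Let $Y'$ be given by Theorem \ref{split} with $t_0=0$, $\zeta_i=y_i$ and constant $U$. For $s\in(0,1)$, the competitor $(1-s)y_i\cE_i+sY_i'$ yields
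\[
\limsup\Var M^*(T)\le\limsup\delta\sJ(Y^*)\le(1-s)^2v(T)+Cs^2,
\]
with $C$ independent of $s$. The right side is less than $v(T)$ for small $s$. A vanishing relative error would give $\delta u^*\to u^T$, and hence $\wt M^*(T)\to H(T)$ in $L^2$ by \eqref{YG} and \eqref{repl}. This is a contradiction.
\end{proof}

\subsection{The marginal case}

Now $\Psi=1$. Then $\theta_i=\beta_i=1$, $\alpha_i=1/n$ and $\wt Z_i=\wt G_i-\frac1n\sum_k\wt G_k$. In particular,
\begin{equation}\label{zero}
\sum_i\wt Z_i=0,\qquad\sum_i\Cov(Z_i,G_i)=\sum_i\Var Z_i.
\end{equation}

\begin{thm}\label{size}
Assume $\Psi=1$, and put $V\triangleq\sum_k\Var Z_k^*$. As $\eps\downarrow0$, the following holds for every agent $i$.
\begin{enumerate}
\item Exponential growth: If $m<\infty$, then
\[
\log\|\pi_i^*\|\sim\Lambda T,\qquad\log\Var X_i^*(T)\sim2\Lambda T,\qquad\log V\sim\Lambda T.
\]
\item Polynomial growth: If $m=\infty$, then $\|\pi_i^*\|\asymp\eps^{-2}$, $\Var X_i^*(T)\asymp\eps^{-4}$ and $V\asymp\eps^{-2}$.
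\end{enumerate}
\end{thm}

\begin{proof}
We have $V=\sum_k\Var Y_k^*(T)$, and $M^*$ is constant. Theorems \ref{split} and \ref{exist} give $V\le CK_\eps(0)$. This proves the upper bounds on $V$.

Let $m<\infty$. If $V\le e^{a\Lambda}$ along a subsequence for some $a\in(0,T)$, then Theorem \ref{rigid} gives $v(t)=0$ for $0<t<T-a$, which is false. Hence $\log V\sim\Lambda T$. Let $m=\infty$. Then \eqref{cov} with $t=T$ gives $v(T)\le C\eps\|\eta^*\|\le C\eps\sqrt V$. Hence $V\asymp\eps^{-2}$.

It remains to pass from $V$ to the individual agents. Summing the identities $\E[Y_k^*(T)G_k]=0$ and using \eqref{zero} and \eqref{equiv}, we get
\[
V=\sum_k\frac{\E G_k}{\gamma_k}\le C\max_k\sd G_k.
\]
Also $|\sd G_k-\sd\bar G|\le\sqrt V$ for every $k$. With \eqref{coer}, this gives
\begin{equation}\label{sand}
cV-2\sqrt V\le\sd G_i\le\sqrt V+\sqrt{K_\eps(0)V}\le CK_\eps(0).
\end{equation}
Finally, $\|\pi_i^*\|\asymp\sd X_i^*(T)\asymp\sd G_i$ by \eqref{ZG} and \eqref{equiv}.
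\end{proof}

The equilibrium created by the perturbation is therefore very large when $m<\infty$. Among strategies of smaller exponential size, the nonexistence found at $\eps=0$ persists in a quantitative form.

\begin{thm}\label{regret}
Assume $\Psi=1$ and $m<\infty$. Then for every $a>0$,
\[
\lim_{\eps\downarrow0}\ \inf_{\|\bpi\|\le e^{a\Lambda}}\cR(\bpi)=\frac{v\big((T-a)^+\big)}{2\hat\gamma}=\frac1{2\hat\gamma}\sum_{i,k}\frac{e^{\rho_i\rho_k(T-a)^+}-1}{\gamma_i\gamma_k}.
\]
\end{thm}

\begin{proof}
\emph{Step 1. Upper bound.} Fix $a'\in(0,a)$, and put $s=e^{-a'\Lambda}$ and $\tau=(T-a')^+$. For small $\eps$, let $\bpi$ be the equilibrium of the game with weights $\theta_i=1-s/\gamma_i$. For that game, \eqref{delta} gives $\delta\sim(n-1)n^{-2}\hat\gamma s$. By Theorem \ref{usual}, $\|\bpi\|\le C/s\le e^{a\Lambda}$ for small $\eps$, and
\[
s\wt X_k(T)\to-H(\tau)/\hat\gamma\quad\text{in }L^2\text{ for every }k.
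\]
Now play $\bpi$ in the marginal game. The relative wealth of agent $i$ decreases by $s\hat X_i/\gamma_i$. The linear term of \eqref{dev} vanished for the weights $\theta_i$, so a deviation now gains
\[
s\Cov(\hat X_i,\Delta)-\frac{\gamma_i}2\Var\Delta\le\frac{s^2\Var\hat X_i}{2\gamma_i}\to\frac{v(\tau)}{2\gamma_i\hat\gamma^2}.
\]
Sum over $i$ and let $a'\uparrow a$.

\emph{Step 2. Lower bound.} We may assume $a<T$. By Step 1, it suffices to consider $\bpi=\bpi^\eps$ with $\|\bpi\|\le e^{a\Lambda}$ and $\cR(\bpi)\le C$. Let $\Delta_i$ be the change in the terminal wealth of agent $i$ on switching to the best reply. Applying \eqref{dev} at that reply shows that $\cR(\bpi)=\frac12\sum_i\gamma_i\Var\Delta_i$. It also shows that the martingale $Y_i$ with
\[
Y_i(T)=1/\gamma_i-\wt Z_i-\wt\Delta_i
\]
belongs to $\cM_i$. By \eqref{zero} and the Cauchy--Schwarz inequality,
\[
\Var M(T)=\Var\sum_i\Delta_i\le2\hat\gamma\,\cR(\bpi)\le C.
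\]
Summing the identities $\E[Y_i(T)G_i]=0$ gives
\[
\sum_i\Var Z_i=\sum_i\Big(\frac{\E G_i}{\gamma_i}-\Cov(\Delta_i,G_i)\Big)\le C\|\bpi\|.
\]
Hence $\E|Y(T)|^2\le Ce^{a\Lambda}$, and Theorem \ref{rigid} applies. Since $(\E[M(T)H(t)])^2\le v(t)\Var M(T)$, we get $\liminf2\hat\gamma\,\cR(\bpi)\ge v(t)$ for $0<t<T-a$. Let $t\uparrow T-a$.
\end{proof}

\section{Example}\label{sec:ex}

\paragraph{Idiosyncratic noise.} Let $d=n$ and $f_i=c_i\mathbf e_i$, where $c_i>0$ and $\mathbf e_1,\dots,\mathbf e_n$ is the standard basis. This is a market of the type studied in \cite{LZ}. Its covariance matrix is nondegenerate, with smallest eigenvalue of order $\eps^2$.

\begin{thm}\label{idio}
In this market, assume $\Psi=1$ and let $\eps\downarrow0$. If the Sharpe ratios are distinct, then for every $i$,
\[
\log\|\pi_i^*\|\sim T\Big(\eps^2\sum_{k=1}^n\frac{c_k^2}{\prod_{l\ne k}(\rho_k-\rho_l)^2}\Big)^{-1/(n-1)}.
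\]
If two Sharpe ratios coincide, then $\|\pi_i^*\|\asymp\eps^{-2}$ for every $i$.
\end{thm}

\begin{proof}
In the first case, Lagrange interpolation gives $F_{n-1}=\sum_kc_k\mathbf e_k/\prod_{l\ne k}(\rho_k-\rho_l)\neq0$. So $m=n-1=N-1$, and $\kappa=1$ by Lemma \ref{perron}. In the second case $m=\infty$. Apply Theorem \ref{size}.
\end{proof}

For comparison, take $r=0$, $\mu_i>0$ and all weights equal to one. The constant equilibrium for exponential utility in \cite[Theorem 3]{LZ} is then of order $\eps^{-2}$ in both cases.

\paragraph{Two agents.} For $n=2$, $c_1=c_2=1$ and $\Psi=1$, the dual problem can be solved exactly, which gives a check on the rate. Let $\Sigma$ be the Gram matrix of the vectors $a_i=(1,\eps f_i)$. Put $\rho=(\rho_1,\rho_2)^\top$ and $\varrho=(\rho_1/\gamma_1,-\rho_2/\gamma_2)^\top$. Write $Y_1=1/\gamma_1+U$ and $Y_2=1/\gamma_2-U$, with $\mathrm dU=z\cdot\mathrm d(W,B)$ and $U(0)=0$.

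Then \eqref{dual} says that $(a_1\cdot z,a_2\cdot z)^\top=-(\rho U+\varrho)$. The least possible value of $|z|^2$ is $(\rho U+\varrho)^\top\Sigma^{-1}(\rho U+\varrho)$, and an affine feedback attains it. Since $\E U=0$, Gronwall's inequality shows that this feedback is optimal and that
\[
\Var Z_1^*=\varrho^\top\Sigma^{-1}\varrho\;\frac{e^{\lambda T}-1}\lambda,\qquad\lambda=\rho^\top\Sigma^{-1}\rho=\frac{(\rho_1-\rho_2)^2}{2\eps^2}+\frac{(\rho_1+\rho_2)^2}{2(2+\eps^2)}.
\]
This agrees with both parts of Theorem \ref{size}. Here $\lambda$ is the squared market price of risk for an investor who may trade both stocks. For $n\ge3$ distinct Sharpe ratios, that quantity is still of order $\eps^{-2}$. By Theorem \ref{idio}, it then no longer governs the game.

\paragraph{One additional factor.} Let $d=1$, let the Sharpe ratios be distinct, and take $f_i=\rho_i^m$ with $1\le m\le n-1$. Then $\Lambda=\kappa^{-1}\eps^{-2/m}$, so every exponent $2/m$ in this range occurs with two Brownian motions. For $m=1$ we get $\Lambda=\eps^{-2}$. For $m=2$, Lemma \ref{perron} gives $\Lambda=1/(2\eps\cos(\pi/n))$.

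\section{Conclusion}\label{sec:con}

For constant coefficients satisfying Assumption \ref{ass}, the degree $m$ determines the order of the effect of small additional noise on the game of \cite{SXZ}. Table \ref{tab} lists the outcomes.

\begin{table}[H]
\centering
\caption{The game as $\eps\downarrow0$, with $\Lambda=\kappa^{-1}(\eps|F_m|)^{-2/m}$}\label{tab}
\medskip
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{l|c|c}
\hline
 & $m<\infty$ & $m=\infty$\\
\hline
$\Psi\uparrow1$: $\bpi^\circ$ has vanishing relative error iff & $\log\frac1{1-\Psi}=o(\Lambda)$ & $\eps^2=o(1-\Psi)$\\
$\Psi=1$: norm of each equilibrium strategy & $e^{(1+o(1))\Lambda T}$ & $\asymp\eps^{-2}$\\
$\Psi=1$: variance of each terminal wealth & $e^{(2+o(1))\Lambda T}$ & $\asymp\eps^{-4}$\\
\hline
\end{tabular}
\end{table}

The lower bounds limit what can be proved in any class of multi-factor markets that contains these examples. We have not determined the lower-order terms in the exponent, or the exact rate for a given market with time-dependent or random coefficients.

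\appendix
\section{The Spectral Radius of the Toeplitz Matrix}\label{app}

Inequalities between vectors are entrywise.

\begin{lemma}\label{perron}
Let $1\le m\le N-1$, and let $A$ be given by \eqref{A}. Then $1\le\kappa\le2$, and:
\begin{enumerate}
\item there is $b>0$ with $Ab\ge\kappa b$;
\item for every $\kappa'>\kappa$ there is $b>0$ with $Ab\le\kappa'b$;
\item $\kappa=1$ if $m=1$ or $m=N-1$, and $\kappa=2\cos(\pi/N)$ if $m=2$.
\end{enumerate}
\end{lemma}

\begin{proof}
The matrix $A$ is nonnegative and its row sums are $1$ or $2$, so $1\le\kappa\le2$. For the second claim take $b=\sum_{j\ge0}(A/\kappa')^j(1,\dots,1)^\top$.

If $m=1$, then $A$ is triangular with unit diagonal. So $\kappa=1$, and every $b>0$ satisfies $Ab\ge b$. If $m\ge2$, the graph of $A$ on $\{1,\dots,N-1\}$ has the edges $k\to k-1$ and $k\to k+m-1$. From any $k\le N-2$ one can descend to $\min(k,N-m)$, jump to a vertex greater than $k$, and descend to $k+1$. Thus $A$ is irreducible. By the Perron--Frobenius theorem, it has a positive eigenvector with eigenvalue $\kappa$.

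For $m=N-1$, the matrix $A$ is a permutation matrix. For $m=2$, the positive vector $b_k=\sin(k\pi/N)$ is an eigenvector with eigenvalue $2\cos(\pi/N)$, which is therefore the spectral radius.
\end{proof}

\end{document}
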